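# Sharp Memory and Message-Size Thresholds for Timely Coordination

Claude

*Autonomous unpublished manuscript*

## Abstract

In the timely-coordinated response problem, $n$ agents must react to an external event at times whose pairwise differences respect given bounds $\delta$. Gonczarowski described a protocol that responds as early as possible in every run. That protocol stores and forwards everything it hears. We determine how much of its advantage survives when memory or messages must be small.

We work in discrete time with a shared clock, in networks of $N$ agents that guarantee that news of the event reaches every responder within $D$ time units. The bounds $\delta$ are fixed, finite and positive, and local computation is not charged. The *saving* of a protocol is the amount by which a response beats $D$.

Let $\kappa\ge1$ be the best competitive ratio of a blind cat in the cat-and-mouse game with costs $\delta$. For every $\eta>0$, a memory of $O(\log D)$ bits secures a fraction $1/\kappa-\eta$ of the optimal saving in every run, up to an additive constant. A fraction $1/\kappa+\eta$ requires $\Omega(D)$ bits in some networks of constant size. If only messages are restricted, the threshold moves to $\kappa/(2\kappa-1)$: below it $O(N^2\log^2D)$ bits suffice, and above it $\Omega(D)$ bits are again required. When all responses must lie within $\varepsilon$ of each other, the two thresholds are $2/n$ and $n/(2n-2)$.

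## 1 Introduction

Agents that need only act at nearly the same time can often act much sooner than agents that must act simultaneously. This work asks what they must remember, and what they must tell each other, in order to do so.

### 1.1 An Informal Example

**Example 1.1.** A railway has $n$ signal boxes. When the control centre orders a new timetable, all boxes must switch to it, no two of them more than $\varepsilon$ ticks apart. The order is guaranteed to reach every box within $D$ ticks, but messages are usually much faster than their guarantees.

The simplest solution is to stamp the order with its time and switch $D$ ticks later. To switch earlier, a box must be sure that any other box will switch within $\varepsilon$ ticks. That box must in turn be sure of the same, and so on until time $D$ is reached. Saving $\ell\varepsilon$ ticks thus requires evidence about every sequence of roughly $\ell$ boxes. The optimal protocol of [6] keeps all of this evidence.

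Suppose that the boxes can afford only a few counters. They may then arrange themselves in a ring and track just two sequences, the clockwise one and the counterclockwise one. A step from one box to another takes $k$ hops in one direction and $n-k$ in the other. Hence any sequence of $\ell$ steps is contained in about $n\ell/2$ hops of one of the two, and a fraction $2/n$ of the optimal saving is retained.

We show that in some networks no protocol improves on this fraction until its memory grows from logarithmic to linear in $D$. If the boxes have ample memory and only their messages must be short, they can retain more than half of the optimal saving, however large $n$ is.

### 1.2 Overview

Nearly simultaneous action was studied by Halpern and Moses [9], and in dynamic networks by Kuhn, Moses and Oshman [10]. Gonczarowski [6] introduced timely-coordinated response and solved it optimally, building on the centipedes of Ben-Zvi and Moses [3]. The fixed-point side of that analysis was developed further by Gonczarowski and Moses [7]. The algorithm of [6, Section 9.1] runs on top of a full-information protocol, and limited memory is treated in [6, Section 9.2] only qualitatively.

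For simultaneous action in the presence of failures, the computational cost of optimality was studied by Moses and Tuttle [13], and that of near-optimality by Bazzi and Neiger [2]. We know of no earlier quantitative lower bound on memory or message size for timely-coordinated response. Our bounds involve no failures and no complexity assumptions.

Sections 2 and 3 fix the notation and the model, and Section 4 states the two threshold theorems. Section 5 studies $\kappa$ and is purely combinatorial. Section 6 constructs the protocols, and Section 7 proves the matching lower bounds.

Our main contributions, for every fixed, finite and positive $\delta$, are:

1. The exact threshold $1/\kappa$ for protocols with small memory (Theorem 4.5).
2. The exact threshold $\kappa/(2\kappa-1)$ for protocols with small messages (Theorem 4.6).
3. The values of these thresholds for several natural constraints (Theorem 5.5 and Corollary 5.6).

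## 2 Notation

Throughout, $I$ is a set of $n\ge2$ *responders*. The *constraining function* $\delta:I^2\to\mathbb Z$ satisfies $\delta(i,i)=0$, $\delta(i,j)\ge1$ for $i\ne j$, and the triangle inequality. It need not be symmetric. Any positive constraining function with a strongly connected constraint graph is equivalent to one of this kind, obtained by passing to shortest-path distances [6, Chapter 5]. We write $\Delta=\max\delta$.

- A *word* is a finite sequence $w=w_1\dots w_k$ over $I$. Its *length* is $|w|=\sum_{m<k}\delta(w_m,w_{m+1})$. Thus $|uw|\le|u|+\Delta+|w|$.
- A *path* is a nonempty word with no two equal consecutive letters. A path of length at most $\ell$ has at most $\ell+1$ letters, so there are at most $n^{\ell+1}$ such paths. A *sweep* is an infinite path.
- We say that $w$ *contains* $u$, and write $u\preceq w$, if $u_m=w_{\varphi(m)}$ for some nondecreasing map $\varphi$. By the triangle inequality, $u\preceq w$ implies $|u|\le|w|$. Merging equal consecutive letters affects neither length nor containment.
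- $w[x,y)$ is the factor of $w$ formed by the letters $w_m$ with $x\le|w_1\dots w_m|<y$.

We use two standard inequalities; see [12].

- **Azuma–Hoeffding.** If $X_1,\dots,X_M\in[0,A]$ each have conditional expectation at least $z+\zeta$ given the past, where $\zeta>0$, then $\Pr[\sum X_k\le Mz]\le e^{-\zeta^2M/(2A^2)}$.
- **Bounded differences.** If a function $f$ of $M$ independent variables changes by at most $1$ when one variable changes, then $\Pr[f\le\mathbb Ef-y]\le e^{-2y^2/M}$ for all $y\ge0$.

## 3 A Discrete-Time Model

We use the discrete-time, shared-clock model of [6, Chapter 3], with finitely many agents.

### 3.1 Contexts and Protocols

A *context* is a directed graph on $N$ agents, which include the responders and a *source* $s$. Each edge $(g,g')$ is a channel with a delivery bound $b(g,g')\in\{1,2,\dots,\infty\}$. Let $d$ be the shortest-path distance for these bounds. We assume that the *horizon*
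$$D=\max_{i\in I}d(s,i)$$
is finite. An external input, the *trigger*, occurs at most once and is observed by $s$.

At each time $t=0,1,\dots$, each agent chooses a new state, at most one message for each outgoing channel, and whether to respond. A *protocol* specifies an initial state for each agent, and specifies these choices as a function of the agent's state, the time, and what the agent observes at that time.

A protocol has *$k$-bit memory* if each agent uses at most $2^k$ states. It has *$k$-bit messages* if each channel uses at most $2^k$ distinct messages. Computation within a step is not charged.

### 3.2 Schedules

A *schedule* $\sigma$ specifies whether and when the trigger occurs. For each channel and each time, it also specifies a finite delay between $1$ and the channel's bound. A message sent on that channel at that time arrives after that delay. A protocol and a schedule determine a run, so different protocols can be compared on the same schedule.

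**Definition 3.1 (Solution).** A protocol is a *solution* of the timely-coordinated response problem if the following hold in every schedule.

- If the trigger does not occur, nobody responds.
- If it occurs, each $i\in I$ responds exactly once, at a time $t(i)$, and $t(j)\le t(i)+\delta(i,j)$ for all $i,j\in I$.

From now on, time in a triggered schedule is measured from the trigger.

**Definition 3.2 (Saving).** The *saving* of responder $i$ under a solution $P$ in a triggered schedule $\sigma$ is $S_P(\sigma,i)=D-t(i)$.

Flooding the time of the trigger and responding at time $D$ gives a solution with saving $0$. No solution guarantees a positive saving to all responders, since some responder may hear nothing of the trigger before time $D$.

## 4 The Optimal Saving and Its Approximation

### 4.1 Background

A *node* is an agent-time pair. Fix a triggered schedule. Draw an arrow from $(g,t)$ to $(g,t+1)$, and to each node at which a message sent at $(g,t)$ would arrive. We write $\theta\rightsquigarrow\theta'$, and say that $\theta$ *precedes* $\theta'$, if zero or more arrows lead from $\theta$ to $\theta'$. A node is *informed* if $(s,0)$ precedes it.

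We write $(g,t)\dashrightarrow(g',t')$ if $t+d(g,g')\le t'$. This implies $(g,t)\rightsquigarrow(g',t')$. These two relations are the syncausality and bound-guarantee relations of [3], for a protocol that always sends.

**Definition 4.1 (Centipede).** A *centipede* for a sequence of nodes $\pi_1,\dots,\pi_k$ is a sequence of informed nodes $\theta_1,\dots,\theta_k$ such that $\theta_k\rightsquigarrow\dots\rightsquigarrow\theta_1$ and $\theta_m\dashrightarrow\pi_m$ for every $m$.

**Theorem 4.2 (Path-Traversing Centipede [6, Section 6.3]).** Suppose that $i$ responds by time $t$ under some solution. Then for every path $p=p_1\dots p_k$ with $p_1=i$, the nodes $(p_m,\,t+|p_1\dots p_m|)$, $m=1,\dots,k$, have a centipede.

In [6] a centipede consists of events. To obtain the form above, take the nodes at which those events are observed. The theorem extends from paths to words by repeating nodes. A centipede also remains one if the times of the nodes $\pi_m$ are increased.

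### 4.2 Certificates

**Definition 4.3 (Itinerary).** Given a path $p$ and a time $t$ with $t+|p|<D$, the *itinerary* with path $p$ and starting time $t$ is the sequence of nodes $\pi_m=(p_m,\,t+|p_1\dots p_m|)$. Its *tail* is obtained by deleting $\pi_1$.

In all the protocols that we construct, uninformed agents are silent. An informed agent sends on every outgoing channel at every step, and halts at time $D$. Each message carries the clock reading at the trigger modulo $D+1$, from which an agent informed by time $D$ recovers the elapsed time. An agent informed later may miscalculate it, but by then all responders have halted.

**Lemma 4.4.** Suppose that in each triggered schedule certain itineraries are declared *certified*, so that:

1. an informed responder $i$ can determine at time $t$ which itineraries starting at $(i,t)$ are certified;
2. the first node of a certified itinerary is informed, and its tail, if nonempty, is certified.

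Then the following rule gives a solution: $i$ responds at the first time $t<D$ at which all itineraries starting at $(i,t)$ are certified, or at time $D$ if there is no such $t$.

*Proof.* The rule never asks an uninformed agent to act, and every responder is informed at time $D$. So the rule can be followed.

Let $i$ respond at $t$, and let $j\ne i$. If $t+\delta(i,j)\ge D$, then $j$ responds in time. Otherwise, every itinerary starting at $(j,t+\delta(i,j))$ is the tail of one starting at $(i,t)$, and is therefore certified. Again $j$ responds by $t+\delta(i,j)$. ∎

Certifying exactly the itineraries that have a centipede gives the optimal protocol of [6]. We denote its saving by $S^*(\sigma,i)\ge0$. By Theorem 4.2, every solution $P$ satisfies $S_P\le S^*$.

The optimal protocol can be run with $O(N^2D)$-bit memory and messages. An agent needs only the relation $\rightsquigarrow$ on the informed nodes that precede it. For this it suffices to record, for each channel, the latest sending time among the messages delivered by time $t$, as a function of $t$. This function is nondecreasing, so it takes $O(D)$ bits.

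### 4.3 The Two Thresholds

The number $\kappa=\kappa(\delta)\ge1$ is defined in Section 5.1. In both theorems below, the constants $C$ and $\beta>0$ depend only on $\delta$ and $\eta$. The term $o(1)$ tends to $0$ as $D\to\infty$, uniformly in $P$.

**Theorem 4.5 (Memory Threshold).** Let $\eta>0$.

1. Every context has a solution $P$ with $C\log(D+2)$-bit memory and messages such that, in every triggered schedule and for every responder,
$$S_P\ge\Big(\frac1\kappa-\eta\Big)S^*-C.$$
2. For every large enough $D$, there are a context with horizon $D$ and at most $C$ agents, and a distribution on its triggered schedules, with the following property. For every solution $P$ with $\beta D$-bit memory and arbitrary messages, and for every responder, with probability $1-o(1)$,
$$S^*\ge\beta D\qquad\text{and}\qquad S_P\le\Big(\frac1\kappa+\eta\Big)S^*.$$

**Theorem 4.6 (Message Threshold).** Let $\eta>0$.

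1. Every context has a solution $P$ with $CN^2\log^2(D+2)$-bit messages such that, in every triggered schedule and for every responder,
$$S_P\ge\Big(\frac{\kappa}{2\kappa-1}-\eta\Big)S^*-C.$$
2. For every large enough $D$, there are a context with horizon $D$ and at most $C$ agents, and a distribution on its triggered schedules, with the following property. For every solution $P$ with $\beta D$-bit messages and arbitrary memory, and for every responder, with probability $1-o(1)$,
$$S^*\ge\beta D\qquad\text{and}\qquad S_P\le\Big(\frac{\kappa}{2\kappa-1}+\eta\Big)S^*.$$

**Remark 4.7.** The distributions do not depend on $P$. Both lower bounds therefore hold also for protocols with free shared randomness, provided that every outcome of the coins gives a solution within the resource bound. By Section 4.2, the order $\Omega(D)$ cannot be improved for a bounded number of agents.

## 5 The Stretch of a Constraining Function

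### 5.1 Background

In the cat-and-mouse game of Coppersmith, Doyle, Raghavan and Snir [4], a mouse hides at a vertex of a weighted graph and moves whenever the cat reaches it. Each player pays for the distance it travels. A *blind* cat is not told when it has reached the mouse, so its strategy is simply a random sweep.

**Definition 5.1 (Stretch).** For a sweep $h$ and a word $w$, let $\mathrm{cost}_h(w)$ be the least length of a prefix of $h$ that contains $w$, or $\infty$ if there is none. A random sweep $H$ has *stretch* $c$ if, for some constant $a$,
$$\mathbb E\,\mathrm{cost}_H(w)\le c|w|+a\quad\text{for all words }w.$$
We let $\kappa(\delta)$ be the infimum of the stretches of random sweeps.

We have $\kappa\ge1$ because $\mathrm{cost}_h(w)\ge|w|$. Cycling through $I$ shows that $\kappa<\infty$.

It is proved in [4] that for symmetric positive costs there is a Markov chain whose expected hitting costs $e(i,j)$ satisfy $\sum_m e(w_m,w_{m+1})\le(n-1)|w|+O(1)$ along every path $w$. Hence $\kappa\le n-1$ for symmetric $\delta$.

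### 5.2 Above the Stretch: Finitely Many Sweeps Suffice

A blind cat cannot tell when it has finished a task, so it is not obvious that its strategies can be concatenated without loss. Stopping the cat at a uniformly random moment overcomes this.

**Lemma 5.2.** For every $c>\kappa$ there is an integer $a_0\ge0$ with the following property. For every integer $Y\ge1$ there is a random path $G$, with $|G|\le cY$ and $\mathbb E|G|\le cY/2$, such that for every sweep $w$ and every $x\ge0$,
$$\mathbb E\max\big\{y\in\{0,\dots,Y\}:w[x,x+y)\preceq G\big\}\ge Y/2-a_0.$$

*Proof.* Let $H$ have stretch $c$ with constant $a$. Draw $\xi$ uniformly from $[0,cY]$, independently of $H$, and let $G$ be the longest prefix of $H$ of length at most $\xi$.

The word $w[x,x+y)$ has length at most $y$. It fails to be contained in $G$ only if $\xi$ is less than its cost, which has probability at most $(cy+a)/(cY)$. The expectation in the lemma is therefore at least
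$$\sum_{y=1}^Y\Big(1-\frac{cy+a}{cY}\Big)=\frac Y2-\frac12-\frac ac.\qquad∎$$

**Lemma 5.3.** For every $c>\kappa$ there are a finite set $\mathcal H$ of periodic sweeps and a constant $a\ge0$ with the following property. For every path $w$ there is $h\in\mathcal H$ such that every suffix $h'$ of $h$ satisfies $\mathrm{cost}_{h'}(w)\le c|w|+a$.

*Proof.* Apply Lemma 5.2 to some $c_0\in(\kappa,c)$. Fix an even $Y$ so large that $z=Y/2-a_0-1$ satisfies $c_0Y/2+\Delta<cz$. Let $M$ be a large integer and put $\ell=Mz$.

Let $Q$ consist of $M$ independent copies $G_1,\dots,G_M$ of $G$, followed by a list of all the responders. Let $h$ be $Q$ repeated forever, with equal consecutive letters merged. We take $\mathcal H$ to be the finite set of possible outcomes. The length $\Pi$ of one period satisfies
$$\mathbb E\Pi\le M(c_0Y/2+\Delta)+n\Delta,\qquad\max\Pi=O(M).$$

Consider a path $v$ with $|v|<\ell$, and extend it to a sweep. Let $X_k$ be the maximum in Lemma 5.2 for this sweep, with $G=G_k$ and $x=X_1+\dots+X_{k-1}$. If $\sum X_k\ge\ell$, then $v\preceq Q$. By Azuma–Hoeffding,
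$$\Pr[v\not\preceq Q]\le e^{-M/(2Y^2)}.$$
In any case $v$ has at most $\ell$ letters, so $\ell$ consecutive copies of $Q$ contain it.

A path $w$ is the concatenation of $q=\lfloor|w|/\ell\rfloor+1$ factors $w[k\ell,(k+1)\ell)$, each of length less than $\ell$. Let $K$ be the number of consecutive copies of $Q$ needed to contain $w$. Then
$$\mathbb E[K\Pi]\le q\big(\mathbb E\Pi+\ell\cdot\max\Pi\cdot e^{-M/(2Y^2)}\big)\le qc\ell\le c|w|+c\ell,$$
provided that $M$ is large enough, independently of $w$. Some outcome is at most this expectation. Passing to a suffix costs at most one more period. ∎

### 5.3 Below the Stretch: Hard Words

Let $\mu$ be a finitely supported distribution on paths, and put $\nu=\mathbb E_\mu(|w|+\Delta)$. Give $\Omega=(\operatorname{supp}\mu)^M$ the product measure. For $x\in\Omega$, let $v(x)$ be the concatenation of its $M$ *blocks* $x_1,\dots,x_M$. For $\bar x=(x^1,\dots,x^R)\in\Omega^R$, let $\mathrm{scs}(\bar x)$ be the least length of a word containing all of $v(x^1),\dots,v(x^R)$.

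The next lemma says that independent random words have no short common supersequence, and that no short summary of the words can prove this. Its first part is a random-coding argument of the kind used for list decoding from insertions [8]. Its second part is an instance of the blowing-up method [1].

**Lemma 5.4.** For all $0<c<\kappa$ and $\eta_0>0$ there are $\mu$, $R$ and $\beta_0>0$ such that the following hold as $M\to\infty$, with $L=\nu M$.

1. With probability $1-o(1)$, $\mathrm{scs}(\bar x)>cL$.
2. Suppose that $\Omega^R$ is partitioned into at most $2^{\beta_0M}$ product sets. With probability at least $1-2^{-\beta_0M}$, the part containing $\bar x$ also contains a tuple $\bar y$ with $\mathrm{scs}(\bar y)\le(1+\eta_0)L$.

*Proof.* We first find $\mu$. For an integer $A$, consider the zero-sum game in which the maximizer picks a path $w$ with $|w|\le A$, the minimizer picks a sweep $h$, and the payoff is
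$$\min\{\mathrm{cost}_h(w),A\}-c(|w|+\Delta).$$
Only the first $A+1$ letters of $h$ matter, so the game is finite.

Suppose that its value is at most $0$ for every $A$, and let $H_A$ be an optimal mixed strategy of the minimizer. The space of sweeps is compact, so a subsequence of $(H_A)$ converges in distribution to some $H$. For fixed $w$ and $A'$, the function $h\mapsto\min\{\mathrm{cost}_h(w),A'\}$ is continuous. Hence $\mathbb E\min\{\mathrm{cost}_H(w),A'\}\le c(|w|+\Delta)$. Letting $A'\to\infty$ shows that $H$ has stretch $c<\kappa$, a contradiction.

By the minimax theorem, there are therefore $A$, $\zeta>0$ and a distribution $\mu$ on paths of length at most $A$ such that
$$\mathbb E_{w\sim\mu}\min\{\mathrm{cost}_h(w),A\}\ge c\nu+\zeta\quad\text{for every sweep }h.\tag{1}$$

For the first part, fix a path $p$ with $|p|\le cL$. Extend it to a sweep $h$ that visits every responder infinitely often. Embed the blocks of a random $x\in\Omega$ greedily: put $m_0=1$, and let $m_k\ge m_{k-1}$ be least such that $x_k\preceq h_{m_{k-1}}\dots h_{m_k}$.

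By (1), the variable $X_k=\min\{|h_{m_{k-1}}\dots h_{m_k}|,A\}$ has conditional expectation at least $c\nu+\zeta$. If $v(x)\preceq p$, then $\sum X_k\le|p|\le c\nu M$. This has probability at most $e^{-\zeta^2M/(2A^2)}$. A union bound over $p$ gives
$$\Pr[\mathrm{scs}(\bar x)\le cL]\le n^{c\nu M+1}e^{-R\zeta^2M/(2A^2)},$$
which is $o(1)$ for a large enough constant $R$.

For the second part, note that the parts of measure below $2^{-2\beta_0M}$ have total measure at most $2^{-\beta_0M}$. Let $\mathcal A_1\times\dots\times\mathcal A_R$ be any other part. For $x\in\Omega$, let $f_r(x)$ be the least number of blocks that must be changed to move $x$ into $\mathcal A_r$. By bounded differences,
$$2^{-2\beta_0M}\le\Pr[f_r=0]\le e^{-2(\mathbb Ef_r)^2/M},$$
so $\mathbb Ef_r\le M\sqrt{\beta_0}$.

Given $x$, choose a nearest $y^r\in\mathcal A_r$ for each $r$. For $k=1,\dots,M$, write down $x_k$ followed by every block $y^r_k$ that differs from it. The resulting word contains every $v(y^r)$, and its length is at most
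$$\sum_k(|x_k|+\Delta)+(A+\Delta)\sum_rf_r(x).$$
For random $x$, this has expectation at most $L+(A+\Delta)RM\sqrt{\beta_0}$, which is at most $(1+\eta_0)L$ if $\beta_0$ is small. Some $x$ thus yields the required $\bar y$. ∎

### 5.4 Evaluating the Stretch

Estimates like the first two below go back to [4]. We include short proofs of the lower bounds.

**Theorem 5.5.**

1. If $\delta$ is symmetric, then $n/2\le\kappa\le n-1$.
2. If $\delta$ is the distance in a weighted tree with vertex set $I$, then $\kappa=n-1$.
3. If $n\ge3$ and $\delta$ is $\varepsilon$ times the distance in a connected unweighted graph $F$ on $I$, then $\kappa=n/2$ if and only if $F$ has a Hamiltonian cycle.

*Proof.* The bound $\kappa\le n-1$ was quoted in Section 5.1. Fix $c>\kappa$ and take $G$ from Lemma 5.2. Below, $O(1)$ denotes a quantity bounded independently of $Y$.

Let $\mathrm{vis}(i)$ be the number of occurrences of $i$ in $G$. Let $\mathrm{alt}(i,j)$ be the number of letters in the longest path over $\{i,j\}$ that $G$ contains. For symmetric $\delta$, applying Lemma 5.2 to $ijij\dots$ gives
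$$\delta(i,j)\,\mathbb E\,\mathrm{alt}(i,j)\ge Y/2-O(1),\qquad\delta(i,j)\,\mathbb E\,\mathrm{vis}(i)\ge Y/4-O(1).\tag{2}$$

For the first part, note that $|G|\ge\sum_i\mathrm{vis}(i)\min_{j\ne i}\delta(i,j)-\Delta$. By (2), $cY/2\ge nY/4-O(1)$, so $c\ge n/2$.

For the second part, note that at least $\mathrm{alt}(i,j)-1$ steps of $G$ cross the cut defined by a tree edge $ij$. Summing over the edges gives $cY/2\ge(n-1)Y/2-O(1)$, so $c\ge n-1$.

For the third part, we may rescale so that $\varepsilon=1$. If $F$ has a Hamiltonian cycle, traverse it forever in a random direction. The two arcs between any two vertices have total length $n$, so this sweep has stretch $n/2$.

Conversely, let $\kappa=n/2$ and take $c=(1+\eta)n/2$. If $J$ steps of $G$ are not edges of $F$, then $J+\sum_i\mathrm{vis}(i)\le|G|+1$. Together with (2), this gives
$$\mathbb EJ\le\eta nY/4+O(1),\qquad\mathbb E\,\mathrm{vis}(i)\le(1+\eta n)Y/4+O(1).$$
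For an edge $ij$, the restriction of $G$ to $\{i,j\}$ has $\mathrm{vis}(i)+\mathrm{vis}(j)-\mathrm{alt}(i,j)$ pairs of equal consecutive letters. The expectation of this number is at most $\eta nY/2+O(1)$.

Cut $G$ before the second letter of each such pair, and at each step that is not an edge. The expected number of pieces is at most $\eta n^3Y+O(1)$, while the expected number of letters is at least $nY/4-O(1)$. Since $\eta$ is arbitrary, arbitrarily long pieces occur. By compactness, there is an infinite walk $h$ in $F$ in which all neighbours of a vertex appear between any two of its occurrences.

Choose $h_m=h_{m+k}$ with $k\ge1$ minimal. The neighbour $h_{m+k+1}$ of $h_m$ occurs strictly between positions $m$ and $m+k$. By minimality, it occurs at position $m+1$. By induction, $h$ has period $k$ from position $m$ on. The $k$ distinct vertices of a period form a set closed under taking neighbours. Hence $k=n$, and the period is a Hamiltonian cycle. ∎

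**Corollary 5.6.** The thresholds of Theorems 4.5 and 4.6 take the following values, for every integer $\varepsilon\ge1$.

| Pairs required to respond within $\varepsilon$ | Memory | Messages |
|---|---|---|
| All pairs, or the edges of a Hamiltonian graph on $I$ | $\dfrac2n$ | $\dfrac{n}{2n-2}$ |
| The edges of a tree on $I$ | $\dfrac1{n-1}$ | $\dfrac{n-1}{2n-3}$ |

For the edges of a connected non-Hamiltonian graph with $n\ge3$, both thresholds are strictly smaller than in the first row.

## 6 Compact Protocols

Throughout this section, fix $c>\kappa$. Take $\mathcal H$ and $a$ from Lemma 5.3, and put $a'=a+2\Delta$.

### 6.1 Counters

For $h\in\mathcal H$, put $\tau_m=|h_1\dots h_m|$. The nodes $(h_m,\tau_m)$ with $\tau_m<D$ are the *slots* of $h$, numbered $1,\dots,K$.

**Definition 6.1 (Counter).** For an informed node $\theta$ before time $D$, let $\chi_h(\theta)$ be the least $m\le K+1$ such that slots $m,\dots,K$ have a centipede all of whose nodes precede $\theta$.

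Counters are easy to maintain. At $\theta$, take the minimum $m$ of $K+1$, the agent's previous counter, and the counters just received. Then decrease $m$ as long as $m>1$ and $\theta\dashrightarrow(h_{m-1},\tau_{m-1})$. This is correct because a centipede preceding $\theta$ consists of some copies of $\theta$, followed by a possibly empty centipede preceding an immediate predecessor of $\theta$.

**Definition 6.2 (Covering).** An itinerary $\pi_1,\dots,\pi_k$ is *covered at* an informed node $\theta$ if there are $h\in\mathcal H$ and indices
$$\chi_h(\theta)\le\varphi(1)\le\dots\le\varphi(k)\le K$$
such that each slot $\varphi(m)$ belongs to the same agent as $\pi_m$ and is no later than $\pi_m$. The empty sequence is covered at every informed node.

**Claim 6.3.** If $\pi$ is covered at $\theta$, then it is covered at every node before time $D$ that $\theta$ precedes. Moreover, each $\pi_m$ is informed, and $\pi_m,\dots,\pi_k$ is covered at $\pi_m$.

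*Proof.* Counters do not increase along $\rightsquigarrow$, which gives the first statement. In the centipede that defines $\chi_h(\theta)$, the nodes for slots $\varphi(m),\dots,K$ all precede slot $\varphi(m)$, and hence precede $\pi_m$. So $\pi_m$ is informed and $\chi_h(\pi_m)\le\varphi(m)$. ∎

**Lemma 6.4.** Suppose that $i$ responds at time $t^*$ under the optimal protocol. Let $u=u_1\dots u_J$ be a word with $u_1=i$, and let $T$ be a time with $t^*+|u|\le T<D$. Let $\pi$ be either empty or an itinerary with path $p$ and starting time
$$t\ge T+(c-1)|p|+a'.$$
Then $(u_1,T),\dots,(u_J,T)$ have a centipede $\theta_1,\dots,\theta_J$ such that $\pi$ is covered at $\theta_J$.

*Proof.* For empty $\pi$, apply Theorem 4.2 to $u$. Otherwise, choose $h$ for $p=p_1\dots p_k$ by Lemma 5.3. Let $m_0$ be the first index with $\tau_{m_0}\ge T+\Delta$, so that $\tau_{m_0}<T+2\Delta$. There is an embedding $\varphi$ of $p$ into $h$ with $\varphi(1)\ge m_0$ and
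$$\tau_{\varphi(k)}\le T+2\Delta+c|p|+a\le t+|p|<D.$$
In particular, $\varphi(k)\le K$. By the triangle inequality, for every $m$,
$$\tau_{\varphi(m)}\le\tau_{\varphi(k)}-|p_m\dots p_k|\le t+|p_1\dots p_m|.$$
So $\pi$ is covered at any node at which $\chi_h\le m_0$.

Now apply Theorem 4.2 at time $t^*$ to the word $u\,h_{m_0}\dots h_K$. The letters of $u$ receive times at most $T$. The letter $h_m$ receives a time at most $T+\Delta+\tau_m-\tau_{m_0}\le\tau_m$. The first $J$ nodes of the resulting centipede are as required, because the remaining nodes show that $\chi_h(\theta_J)\le m_0$. ∎

### 6.2 Small Memory

*Proof of Theorem 4.5(1).* Agents store and send the counters $(\chi_h)_{h\in\mathcal H}$. Together with the time stamp and a few flags, these take $O(\log(D+2))$ bits. Certify an itinerary if it is covered at its first node. By Claim 6.3, Lemma 4.4 applies.

Let $y=\lfloor(S^*-a')/c\rfloor$. We show that $S_P\ge y$. This is clear if $y\le0$. Otherwise, put $t=D-y$ and $t^*=D-S^*$. The path $p$ of any itinerary starting at $(i,t)$ has $|p|<y$, and
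$$t-t^*=S^*-y\ge(c-1)y+a'.$$
By Lemma 6.4, with $u=i$ and $T=t^*$, the itinerary is covered at a node preceding $(i,t)$. It is therefore certified, and $i$ responds by time $t$. It remains to choose $c$ with $1/c\ge1/\kappa-\eta$. ∎

### 6.3 Small Messages

An agent with a large memory can put its lateness to use. Between time $t^*$ and a later time $T$, the delivery guarantees bring it a stream of short messages. We arrange for this stream to verify the beginning of any itinerary almost without loss, so that the counters are needed only for the remainder.

The difficulty is that a responder is guaranteed to hear only from some nodes of a centipede. We therefore use centipedes in which every responder appears regularly, and bridge the short gaps by a variant of vector clocks [5, 11].

*Proof of Theorem 4.6(1).* Fix $\eta_0\in(0,1)$, and put $k_0=\lceil(n+1)\Delta/\eta_0\rceil$. Call a word *short* if it has fewer than $k_0+n$ letters. Call it *dense* if every $k_0+n$ consecutive letters of it include all of $I$. The *deadlines* are the nonnegative times of the form $D-\lfloor(1+\eta_0)^q\rfloor$ with $q=0,1,\dots$. There are $O(\log(D+2))$ of them.

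**Records.** For informed nodes $\theta',\theta$, a deadline $T$ and a word $w=w_1\dots w_k$, write $\theta'\to_{T,w}\theta$ if there are nodes
$$\theta'\rightsquigarrow\theta_k\rightsquigarrow\dots\rightsquigarrow\theta_1\rightsquigarrow\theta\quad\text{with}\quad\theta_m\dashrightarrow(w_m,T)\text{ for all }m.$$
The *record* of an informed node $\theta$ has an entry for each deadline $T$, short word $w$ and agent $g$. The entry holds the latest informed node $\theta'$ of $g$ with $\theta'\to_{T,w}\theta$, if there is one, together with the counters of $\theta'$. A record takes $O(N\log^2(D+2))$ bits.

The entry for $(T,w,g)$ is the latest of the following candidates, so it can be computed at $\theta$:

- the same entry at any informed immediate predecessor of $\theta$;
- the entry of $\theta$ for $(T,w_2\dots w_k,g)$, if $w$ is nonempty and $\theta\dashrightarrow(w_1,T)$;
- $\theta$ itself, if $w$ is empty and $\theta$ belongs to $g$.

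At time $t$, agent $g$ sends the record of each informed node of the form $(f,\,t-d(f,g))$. These are at most $N$ records, and they include its own. For $f\ne g$, it has the record in time: by induction, its predecessor $g'$ on a shortest path from $f$ sent it at time $t-b(g',g)$. Agents keep all records. Thus at time $t<D$, responder $i$ holds the record of every informed node $\theta\dashrightarrow(i,t)$.

**Certificates.** Let $\pi_1,\dots,\pi_k$ be an itinerary with path $p$ and starting time $t$. Certify it if it is covered at $\pi_1$, or if there are

- a deadline $T\le t$ and an index $1\le l\le k$,
- a dense word $u=u_1\dots u_J$ with $u_1=p_1$ and $p_1\dots p_l\preceq u$, and
- a centipede $\theta_1,\dots,\theta_J$ for $(u_1,T),\dots,(u_J,T)$ such that $\pi_{l+1},\dots,\pi_k$ is covered at $\theta_J$.

We check the conditions of Lemma 4.4 for the second kind of certificate.

For the first condition, fix $T$, $l$ and $u$. Write $u=p_1w^1p_1w^2\dots p_1w^q$, where no $w^r$ includes $p_1$. By density, each $w^r$ is short. The required centipede exists if and only if there are informed nodes $\psi_1,\dots,\psi_{q+1}$ such that
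$$\psi_r\dashrightarrow(p_1,T)\quad\text{and}\quad\psi_{r+1}\to_{T,w^r}\psi_r\qquad(1\le r\le q),$$
and $\pi_{l+1},\dots,\pi_k$ is covered at $\psi_{q+1}$.

At time $t$, agent $p_1$ holds the records of all candidates for $\psi_1,\dots,\psi_q$. The relation $\psi_{r+1}\to_{T,w^r}\psi_r$ holds exactly when $\psi_{r+1}$ is no later than the corresponding entry in the record of $\psi_r$. By Claim 6.3, $\psi_{q+1}$ may be taken to be an entry in the record of $\psi_q$, so its counters are known too. Hence $p_1$ can determine whether the itinerary is certified.

For the second condition, $\pi_1$ is informed because $\theta_1$ precedes it. If $l\ge2$, delete the letters of $u$ before the one matched to $p_2$, together with their nodes. What remains certifies the tail. If $l=1$, the tail is covered at its first node by Claim 6.3.

**The saving.** Let $y$ be the largest number of the form $\lfloor(1+\eta_0)^q\rfloor$, $q\ge0$, such that
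$$(1+\eta_0)\big((2-1/c)y+a'+1\big)\le S^*.\tag{3}$$
If there is none, then $S^*$ is bounded by a constant and there is nothing to prove. Put
$$T=D-y,\qquad t^*=D-S^*,\qquad x=(1-1/c)y+a'.$$

Consider an itinerary starting at $(i,T)$, with path $p$. Let $l$ be maximal with $|p_1\dots p_l|\le x$, so that $l\le x+1$. Form $u$ from $p_1\dots p_l$ by inserting a fixed list of all the responders after every $k_0$-th letter. Then $u$ is dense. Each insertion adds at most $(n+1)\Delta$ to the length, so by (3),
$$|u|\le(1+\eta_0)(x+1)\le S^*-y=T-t^*.$$

The rest of the itinerary, if nonempty, starts after time $T+x$. Its path $p'$ therefore has $|p'|<y-x\le y/c$, which gives $(c-1)|p'|+a'\le x$. Lemma 6.4 now supplies a certificate. Hence $i$ responds by time $T$, and
$$S_P\ge y\ge\frac{S^*}{(1+\eta_0)^2(2-1/c)}-O(1).$$
It remains to take $c$ close to $\kappa$ and $\eta_0$ small. ∎

## 7 Lower Bounds

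We construct contexts in which the optimal saving is essentially the length of a shortest common supersequence. We then apply the rectangle method of communication complexity. A compact protocol confuses a typical schedule with one in which the optimal saving is much smaller, and it must be safe in both.

### 7.1 Relay Contexts

**Definition 7.1 (Relay Context).** The agents of a *relay context* are a source $s\notin I$, the responders, and some *relays*. Each relay $g$ has a *label* in $I$ and a *lag* $\mathrm{lag}(g)\in\{1,\dots,D\}$. All channels are present. A channel from $g$ to a responder other than its label has bound $\mathrm{lag}(g)$. Every other channel has bound $D$.

The horizon of a relay context is $D$. So is the distance from a relay to its label.

**Definition 7.2 (Chain).** A *chain spelling* a word $z=z_1\dots z_K$ is a sequence of relay nodes $\omega_K,\omega_{K-1},\dots,\omega_1$, at consecutive increasing times in $[1,D)$, such that the relay of $\omega_m$ has label $z_m$.

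A family of chains that use pairwise disjoint sets of relays defines a schedule, as follows. The trigger occurs at clock time $0$. In each chain, the message sent by $s$ to the relay of $\omega_K$ one step before $\omega_K$ has delay $1$. So does the message sent at $\omega_{m+1}$ to the relay of $\omega_m$, whenever the two relays differ. We call these *chain messages*. Every other delay equals its bound.

Before time $D$, the only messages delivered in this schedule are chain messages and messages from relays to responders.

**Lemma 7.3.** Consider the schedule of chains spelling $z^1,\dots,z^R$. Let $Z$ be the least length of a word containing all of these words. For every responder $i$:

1. $S^*\le Z+2\Delta$.
2. Let $S$ be an integer with $0<S\le\min\{Z,D\}$. Suppose that in each chain, spelling $z$ say, each node $\omega_m=(g,\tau)$ satisfies
$$\tau+\mathrm{lag}(g)\le D-S+|z_1\dots z_{m-1}|.\tag{4}$$
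Then $S^*\ge S$.

*Proof.* For the first part, take a path of length $Z$ containing every $z^r$. Prefix one or two letters to obtain a path $p=p_1\dots p_k$ with $p_1=i$ and $|p|\le Z+2\Delta$, such that $p_2\dots p_k$ contains every $z^r$. If $S^*>Z+2\Delta$, then $p$ and the starting time $D-S^*$ define an itinerary. This itinerary has a centipede $\theta_1,\dots,\theta_k$, all of whose nodes are earlier than $D$.

No $\theta_m$ belongs to the source, whose distance to each responder is $D$. Suppose that some $\theta_m$ with $m\ge2$ belongs to a responder. It precedes nodes of both $p_1$ and $p_2$ before time $D$. This is impossible, since no message from a responder arrives before time $D$. So $\theta_2,\dots,\theta_k$ are informed relay nodes.

Each informed relay node $\theta$ before time $D$ comes at or after a chain node of the same relay. Let $\rho(\theta)$ be the index of the latest such chain node. An arrow between informed relay nodes before time $D$ stays within the relays of one chain and does not increase $\rho$. Therefore $\theta_2,\dots,\theta_k$ lie on the relays of one chain, spelling $z=z_1\dots z_K$ say, and
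$$\rho(\theta_2)\le\dots\le\rho(\theta_k).$$
Also $p_m\ne z_{\rho(\theta_m)}$ for $m\ge2$, because a relay is at distance $D$ from its label.

Let $\varphi$ embed $z$ into $p_2\dots p_k$. Then $\rho(\theta_{\varphi(l)})$ is nondecreasing in $l$ and never equals $l$. By induction, it exceeds $l$ for every $l$. This is absurd for $l=K$.

For the second part, consider an itinerary starting at $(i,D-S)$. Its path $p=p_1\dots p_k$ has $|p|<Z$, so it fails to contain the word $z=z_1\dots z_K$ of some chain. Put $l_0=1$. Let $l_m$ be the least index $l\ge l_{m-1}$ with $p_l=z_m$, or $k+1$ if there is none. Since $z\not\preceq p$, we have $l_K=k+1$.

For $l_{m-1}\le l<l_m$, set $\theta_l=\omega_m$. For such $l$ we have $p_l\ne z_m$ and $z_1\dots z_{m-1}\preceq p_1\dots p_l$. By (4),
$$\theta_l\dashrightarrow(p_l,\,D-S+|p_1\dots p_l|).$$
So these nodes form a centipede for the itinerary, and the optimal protocol responds by time $D-S$. ∎

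In each of the next two proofs we choose $c$ and $\eta_0$, and take $\mu$, $\nu$, $R$ and $\beta_0$ from Lemma 5.4. We let $B$ be the largest number of letters in a path in $\operatorname{supp}\mu$. We put $M=\lfloor D/C_0\rfloor$ and $L=\nu M$, where $C_0$ is a sufficiently large constant. Thus $L=\Theta(D)$.

### 7.2 Small Memory

Here the chains run one after another, so that comparing them requires remembering them.

*Proof of Theorem 4.5(2).* Choose $0<c<\kappa$ and $\eta_0>0$ with $(1+2\eta_0)/c\le1/\kappa+\eta$. For each $r\le R$, take $n$ relays of lag $1$, one for each label.

Put $U=BM+2$ and draw $\bar x\in\Omega^R$. Chain $r$ spells $v(x^r)$ on the $r$-th group of relays. It starts at time $(r-1)U+2$, and so ends by time $rU-1$. Choose $C_0$ so that, for large $D$,
$$RU+(c+1+2\eta_0)L+1\le D.$$
If $\mathrm{scs}(\bar x)>cL$, then Lemma 7.3(2) with $S=\lceil cL\rceil$ gives $S^*\ge cL$.

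Let $P$ be a solution with $\beta D$-bit memory, and let $i\in I$. The *$r$-th snapshot* consists of the states of the relays at time $rU-1$, the states of the responders at time $rU$, and one bit telling whether $i$ has responded by time $rU$.

The relays receive nothing at time $rU$. So the snapshot determines their states at that time and the messages that they then send. No other message in transit at that time arrives before time $D$. The source behaves in the same way before time $D$ for all $\bar x$. It follows that:

- the first snapshot is a function of $x^1$;
- the $r$-th snapshot, for $r>1$, is a function of the previous snapshot and of $x^r$;
- the last snapshot determines whether $i$ responds by time $t_0=D-\lfloor(1+2\eta_0)L\rfloor$, since $RU\le t_0<D$.

Hence the tuples with a given sequence of snapshots form a product set. There are at most $2^{R(N\beta D+1)}$ sequences. This is at most $2^{\beta_0M}$ if $\beta$ is small and $D$ is large.

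By Lemma 5.4, with probability $1-o(1)$ we have $\mathrm{scs}(\bar x)>cL$, and some $\bar y$ with the same snapshots has $\mathrm{scs}(\bar y)\le(1+\eta_0)L$. In the schedule of $\bar y$, Lemma 7.3(1) gives
$$S_P\le S^*\le(1+\eta_0)L+2\Delta<D-t_0.$$
So $i$ does not respond by $t_0$ in that schedule, nor in the schedule of $\bar x$. In the latter,
$$S_P<(1+2\eta_0)L\le(1/\kappa+\eta)S^*.$$
Finally, decrease $\beta$ so that $cL\ge\beta D$. ∎

### 7.3 Small Messages

The previous context is of no use against agents with a large memory, because the relays can stream their words to the responders. We now choose the lags so that these streams arrive just too late for the protocol. A fixed prefix $u$ ensures that they still arrive in time for the centipedes.

*Proof of Theorem 4.6(2).* If $\kappa=1$, use the previous distribution, under which $S^*\ge\beta D$ with probability $1-o(1)$, and recall that $S_P\le S^*$. Otherwise, choose $1<c<\kappa$ and $\eta_0>0$ with
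$$\frac{c+3\eta_0}{2c-1}\le\frac{\kappa}{2\kappa-1}+\eta.$$
Fix a path $u$ with $(c-1)L\le|u|\le(c-1)L+\Delta$, and put
$$U=BM,\qquad W=\lceil2\eta_0L\rceil,\qquad S=|u|+\lceil cL\rceil,\qquad t_0=D-\lceil cL\rceil-W.$$
Choose $C_0$ so that, for large $D$, we have $U<t_0$ and $U+|u|+2\le D-S$.

**The context.** For each $r\le R$ and each label, there is an *outer* relay of lag $1$. For each $r\le R$, each label and each $q=1,\dots,\lceil U/W\rceil$, there is an *inner* relay of *layer* $q$, with lag $t_0-(q-1)W$. The number of relays is bounded independently of $D$.

Draw $\bar x\in\Omega^R$. Chain $r$ spells $u\,v(x^r)$ on the relays with index $r$. Its nodes for $v(x^r)$ come first in time and end exactly at time $U$. Those at times in $((q-1)W,qW]$ use inner relays of layer $q$. Its nodes for $u$ start at time $U+1$ and use outer relays.

**The optimal saving.** Suppose that a word contains every $u\,v(x^r)$. Its shortest prefix containing $u$ has length at least $|u|$, and the suffix starting at the last letter of that prefix contains every $v(x^r)$. In the notation of Lemma 7.3, we therefore have
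$$|u|+\mathrm{scs}(\bar x)\le Z\le|u|+\Delta+\mathrm{scs}(\bar x).\tag{5}$$
Outer nodes satisfy (4) by the choice of $C_0$. An inner chain node $(g,\tau)$ has
$$\tau+\mathrm{lag}(g)\le t_0+W=D-S+|u|,$$
so it satisfies (4) too. Hence, if $\mathrm{scs}(\bar x)>cL$, then $S^*\ge S\ge(2c-1)L$.

**The protocol's saving.** Let $P$ be a solution with $\beta D$-bit messages, and let $i\in I$. An inner relay of layer $q$ receives nothing up to time $(q-1)W$. What it sends until then does not depend on $\bar x$, and what it sends later reaches the responders after time $t_0$.

Up to time $t_0$, the outer relays and the responders therefore depend on $\bar x$ only through the $R$ chain messages sent at time $U$. The sender of the $r$-th such message, and its content or absence, depend on $x^r$ alone. These data partition $\Omega^R$ into at most $\big(n(2^{\beta D}+1)\big)^R$ product sets. This number is at most $2^{\beta_0M}$ if $\beta$ is small and $D$ is large.

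By Lemma 5.4, with probability $1-o(1)$ we have $\mathrm{scs}(\bar x)>cL$, and some $\bar y$ in the same part has $\mathrm{scs}(\bar y)\le(1+\eta_0)L$. In the schedule of $\bar y$, Lemma 7.3(1) and (5) give
$$S_P\le S^*\le(c+\eta_0)L+4\Delta<D-t_0.$$
So $i$ does not respond by $t_0$ in either schedule. In the schedule of $\bar x$,
$$S_P<D-t_0\le(c+3\eta_0)L\le\Big(\frac{\kappa}{2\kappa-1}+\eta\Big)S^*.$$
Finally, decrease $\beta$ so that $(2c-1)L\ge\beta D$. ∎

## 8 Discussion and Open Questions

### 8.1 What Full Information Buys

Whenever $\kappa>1$, the optimal protocol of [6] has no compact implementation in general. In the worst case over networks with a sufficiently large constant number of agents, optimality takes $\Theta(D)$ bits of memory and $\Theta(D)$-bit messages. The hard networks themselves are described by $O(\log D)$ bits. This happens already for three responders that must act within one tick of each other, where the thresholds are $2/3$ and $3/4$.

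The trade-off is not gradual. For a bounded number of agents, the guaranteed fraction is the same for polylogarithmic resources as for any larger resources of order $o(D)$. It reaches $1$ at order $D$.

The two thresholds have a common explanation. Counters retain a fraction $1/\kappa$ of the evidence entrusted to them. A protocol with ample memory that aims at a saving $y$ responds $S^*-y$ time units late, and by then that much of the evidence has been streamed to it in full. It can respond if $(S^*-y)+y/\kappa\ge y$, that is, if $y\le\kappa S^*/(2\kappa-1)$.

### 8.2 Open Questions and Further Directions

Our lower bounds allow randomization but no errors. We do not know the thresholds for protocols that may violate the constraints with a small constant probability.

We have assumed positive bounds and a strongly connected constraint graph. Constraints that force some responders to act simultaneously, or that bind them in one direction only, are not covered.

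We also do not know whether the message size in Theorem 4.6(1) can be reduced to $O(\log D)$, independently of $N$.

Finally, Theorem 5.5 shows that deciding whether $\kappa=n/2$ is NP-hard when $\delta$ is part of the input, while for symmetric $\delta$ it determines $\kappa$ within a factor of $2$. It would be interesting to know how well $\kappa$, and with it the two thresholds, can be approximated in polynomial time.
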